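# A Full-Newton Step Infeasible Interior-Point Method for Linear Optimization with an Iteration Bound Governed by the Starting Error

Claude

*Autonomous unpublished manuscript*

**Abstract** Gu, Mansouri, Zangiabadi, Bai and Roos (J. Optim. Theory Appl. 145:271–288, 2010) showed that a full-Newton step infeasible interior-point method, started from a sufficiently large point, needs at most $20nT$ Newton steps. Here $T$ is the logarithm of the required reduction of the gap and the residuals. We follow the same path with a different feasibility step and replace the dimension $n$ by a divergence $\Psi$ between the starting point and a strictly complementary optimal solution. Suppose that the primal and dual problems are feasible and that the starting point is positive, with equal complementarity products. Then, in exact arithmetic, the method finds an $\varepsilon$-optimal solution within $1+20\sqrt{\Psi T}$ main iterations and an optimal solution within $1+400\Psi$ main iterations. Under the assumptions of Gu et al., the count is also $O(\sqrt n\,(1+T))$, and it admits bounds that depend only on the constraint matrix. For feasibility problems with $m$ equations and circuit imbalance $\kappa$, one such bound is $O(\sqrt{mn}\,\log(n\kappa))$.

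## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ have rank $m$, with $1\le m<n$. Our subject is the pair of linear optimization (LO) problems

$$\text{(P)}\quad\min\{c^Tx:\ Ax=b,\ x\ge0\},\qquad \text{(D)}\quad\max\{b^Ty:\ A^Ty+s=c,\ s\ge0\}.$$

Both are assumed feasible throughout, and arithmetic is exact. Products, quotients and roots of vectors are componentwise, $e$ is the all-one vector, and $\|\cdot\|$ is the 2-norm.

An infeasible interior-point method (IIPM) starts from a triple $(x^0,y^0,s^0)$ with $x^0,s^0>0$. We require $x^0s^0=\mu^0e$ and write $r_b^0=b-Ax^0$ and $r_c^0=c-A^Ty^0-s^0$. A triple with $x,s\ge0$ is *$\varepsilon$-optimal* if $x^Ts$ and the norms of both residuals are at most $\varepsilon$. Put

$$T=\log\frac{\max\{n\mu^0,\|r_b^0\|,\|r_c^0\|\}}{\varepsilon}.$$

Refining the method of Roos [2], Gu et al. [1] proved that $20nT$ full-Newton steps suffice if $x^0=s^0=\zeta e$, $y^0=0$, and $\|x^*+s^*\|_\infty\le\zeta$ for some optimal solution. Roos [3] lowered the constant to 8. A conjecture in [2] that would have given the order $\sqrt n\,T$ was refuted in [4]. That order is attained through the self-dual embedding [5], and is reported for an arc-search IIPM in [6]. In these bounds, and in warm-start analyses such as [7], a good starting point reduces the logarithm but not the power of $n$.

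We show that the power of $n$ can be replaced by a measure of the starting error. For an optimal solution $(x^*,y^*,s^*)$, define

$$z=\frac{x^*}{x^0}+\frac{s^*}{s^0},\qquad \psi(\xi)=\xi-1-\log\xi,\qquad \Psi=\sum_{i=1}^n\psi(z_i),\tag{1}$$

with $\psi(0)=\infty$. Thus $\Psi$ is the Bregman divergence of the logarithmic barrier between the nonzero optimal values and their starting values. It is finite for strictly complementary solutions, which always exist [16].

Our method is $\varepsilon$-optimal after $1+20\sqrt{\Psi T}$ main iterations and optimal after $1+400\Psi$ (Theorem 4.1). The starting point need not dominate an optimal solution. The second bound contains no dimension, accuracy or condition number of $A$. A truncated form of the first bound gives $O(\sqrt n\,(1+T))$ under the assumptions of [1]. It gives $O(\sqrt k\,(1+T))$ if $k\ge1$ unknown coordinates have $z_i\le1$ and the others are accurate.

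Earlier bounds for exact solutions depend on the smallest nonzero optimal value, as in [8], or on a condition number of $A$. Vavasis and Ye [9] need $O(n^{3.5}\log(n+\bar\chi_A))$ iterations. Dadush et al. [10] need $O(n^{2.5}\log n\,\log(n+\bar\chi^*_A))$, and the framework of [11] makes $O(mn)$ calls to an approximate solver. Under the assumptions of [1], our method needs

$$O\big(\sqrt{nr(n+r^2)}\,\log(n\kappa)\big)$$

iterations, where $r=\min\{m,n-m\}$ and $\kappa\le\bar\chi_A$ is the circuit imbalance. If also $c=0$, it needs $O(\sqrt{mn}\,\log(n\kappa))$ (Theorem 5.1).

Several ingredients come from earlier work. The perturbed problems, and the pattern of one feasibility step followed by centering steps, are those of [1, 2]. Splitting the variables by the affine-scaling direction and shrinking only one group is the idea behind the trust-region step of Lan, Monteiro and Tsuchiya [12], developed further in [13, 14]. Our feasibility step is an infeasible relative of that step, for which [14] gives a strongly polynomial implementation. The final projection is of the kind used in [8]. Nesterov and Nemirovski [15] estimated the length of a primal central path by the geometric mean of a barrier difference and a logarithm, and our count has the same form. The main new ingredient is the potential of Sect. 4.3, together with the proof that every iteration consumes a fixed amount of it.

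Section 2 collects two facts about Newton steps, and Sect. 3 describes the algorithm. Section 4 leads to the main theorem. Section 5 derives the bounds in terms of $A$, and Sect. 6 concludes.

## 2 Full-Newton Step for the Perturbed Problems

### 2.1 Central Path

For $0<\nu\le1$, the perturbed problems of [1, 2] have the equality constraints

$$Ax=b-\nu r_b^0,\qquad A^Ty+s=c-\nu r_c^0.\tag{2}$$

The triple $\nu(x^0,y^0,s^0)+(1-\nu)(x^*,y^*,s^*)$ solves (2) with $x,s>0$. Hence (2) has exactly one solution with $x,s>0$ and $xs=\mu e$, where $\mu=\nu\mu^0$ [16]. We call it the *$\nu$-center* and denote it by $(x(\nu),y(\nu),s(\nu))$. It is smooth in $\nu$, and the 1-center is the starting point.

Let the rows of $G$ be a basis of the null space of $A$. The second equation in (2) is solvable in $y$ exactly when $Gs=G(c-\nu r_c^0)$, so we often omit $y$. We measure proximity by

$$\delta(x,s;\mu)=\|v^2-e\|,\qquad v=\sqrt{xs/\mu},\tag{3}$$

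which differs from the measure in [1]. Our threshold is $\tau=1/1000$.

**Lemma 2.1** *Let $x,s>0$ satisfy (2), with $\delta=\delta(x,s;\mu)\le\tau$. Then $\alpha=x/x(\nu)-e$ and $\beta=s/s(\nu)-e$ satisfy $\|(\alpha,\beta)\|\le2\tau$.*

*Proof* The vectors $x-x(\nu)$ and $s-s(\nu)$ are orthogonal, so $\alpha^T\beta=0$. Together with $(e+\alpha)(e+\beta)=v^2$, this gives

$$\|\sqrt{e+\alpha}-\sqrt{e+\beta}\|^2=n+\|v\|^2-2e^Tv=\|v-e\|^2\le\delta^2.$$

Each $\sqrt{v_i}$ lies between $\sqrt{1+\alpha_i}$ and $\sqrt{1+\beta_i}$, and $\|\sqrt v-e\|\le\delta$. Hence $\|\sqrt{e+\alpha}-e\|\le2\delta$, and so $\|\alpha\|\le5\delta$. Likewise $\|\beta\|\le5\delta$. Finally,

$$\|(\alpha,\beta)\|=\|\alpha+\beta\|=\|v^2-e-\alpha\beta\|\le\delta+25\delta^2\le2\tau.\qquad\square$$

### 2.2 Newton Step

Let $x,s>0$, not necessarily satisfying (2). The full-Newton step toward the $\nu$-center adds to $(x,y,s)$ the solution of

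$$A\Delta x=b-\nu r_b^0-Ax,\quad A^T\Delta y+\Delta s=c-\nu r_c^0-A^Ty-s,\quad s\Delta x+x\Delta s=\mu e-xs.\tag{4}$$

The result $(x^+,y^+,s^+)$ satisfies (2). Its quality depends on the *scaled distance* from $(x,s)$ to (2), defined by

$$\eta=\min\big\{\|(v(x'-x)/x,\ v(s'-s)/s)\|:\ (x',s')\text{ satisfies (2)}\big\}.$$

**Lemma 2.2** *Let $\delta(x,s;\mu)\le\delta<1$ and $\omega=\delta/\sqrt{1-\delta}+\sqrt2\,\eta$. If $\omega<\sqrt{1-\delta}$, then*

$$(x^+,s^+)\ge\Big(1-\frac{\omega}{\sqrt{1-\delta}}\Big)(x,s)>0,\qquad\delta(x^+,s^+;\mu)\le\frac{\omega^2}2.$$

*If moreover $\eta=0$, then $(x^+)^Ts^+=n\mu$.*

*Proof* Put $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$. Their sum is $d=v^{-1}-v$, and $\|d\|\le\delta/\sqrt{1-\delta}$. Let $P$ be the orthogonal projection onto the null space of $A\,\mathrm{diag}(x/v)$, and let $Q=I-P$.

Let $(k_x,k_s)$ be the scaled vector that attains $\eta$. Since both $(x^+,s^+)$ and $(x',s')$ satisfy (2), we have $Qd_x=Qk_x$ and $Pd_s=Pk_s$. Therefore

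$$d_x=Pd+(Qk_x-Pk_s),\qquad d_s=Qd-(Qk_x-Pk_s).$$

As $\|Qk_x-Pk_s\|\le\eta$, we get $\|(d_x,d_s)\|\le\omega$. The two inequalities now follow from

$$x^+=x(e+d_x/v),\qquad s^+=s(e+d_s/v),\qquad x^+s^+=\mu(e+d_xd_s).$$

If $\eta=0$, then $d_x^Td_s=0$, which gives the last claim. $\square$

## 3 Full-Newton Step IIPM

At the start of a main iteration we have $x,s>0$ satisfying (2), with $x^Ts=n\mu$ and $\delta(x,s;\mu)\le\tau$. The iteration replaces $\nu$ by $\lambda\nu$, where $\lambda=1-\theta$.

### 3.1 Extrapolated Point

Let $(B,N)$ be a partition of the indices, with indicator vectors $e_B$ and $e_N$. The feasibility step of [1] is linearized at $(x,s)$. We linearize instead at

$$\hat x=x(e_B+\lambda e_N),\qquad\hat s=s(\lambda e_B+e_N).\tag{5}$$

Since $\hat x\hat s=\lambda xs$, the vector $v$ is unchanged when $\mu$ is replaced by $\lambda\mu$.

We have $b-\lambda\nu r_b^0=\theta b+\lambda Ax$, and similarly for the dual equation. So the residual of $(\hat x,\hat s)$ in the equations for $\lambda\nu$ is $\theta g$, where

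$$g=\big(b-A(xe_B),\ G(c-se_N)\big)\in\mathbb R^n.$$

For $0\le\lambda\le1$, let $H(\lambda)$ be the block diagonal matrix with blocks $A\,\mathrm{diag}(\hat x/v)$ and $G\,\mathrm{diag}(\hat s/v)$. Define

$$f_B(\lambda)=\min\{\|d\|:\ H(\lambda)d=g\},\tag{6}$$

with $f_B(0)=\infty$ if the system has no solution. For $\lambda>0$, the scaled distance from $(\hat x,\hat s)$ to the equations for $\lambda\nu$ equals $\theta f_B(\lambda)$.

The matrix $H(\lambda)$ arises from $H(1)$ by multiplying $n$ columns by $\lambda$. Rescaling the corresponding entries of $d$ shows that

$$f_B(\lambda)\text{ is nonincreasing and }\lambda f_B(\lambda)\text{ is nondecreasing on }(0,1].\tag{7}$$

The affine-scaling direction is the solution of (4) with $\nu$ and $\mu$ replaced by zero. Let $\Delta^ax$ be its primal part, and put $u^a=-\Delta^ax/x$.

**Lemma 3.1** *For every partition, $f_B(1)=\|v(u^a-e_N)\|$.*

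*Proof* The affine-scaling equations give $A(x(e-u^a))=b$ and $G(su^a)=Gc$. Hence $H(1)(-k,k)=g$ for $k=v(u^a-e_N)$. With $P,Q$ as in Lemma 2.2, the solution of least norm is $(-Qk,Pk)$, and its norm is $\|k\|$. $\square$

### 3.2 An Iteration of the Algorithm

We take $N=\{i:u_i^a>1/2\}$ and let $B$ be its complement. By Lemma 3.1, every other partition $(B',N')$ satisfies

$$f_{B'}(1)\ge f_B(1),\qquad f_{B'}(1)\ge\tfrac12\sqrt{1-\tau}.\tag{8}$$

Suppose first that $f_B(0)\le1/2$, and let $(d_x,d_s)$ attain this minimum. With $\lambda=0$ in (5), the vectors $\hat x(e+d_x/v)$ and $\hat s(e+d_s/v)$ are feasible for (P) and (D). Their supports are $B$ and $N$, so they form a strictly complementary optimal solution. We call this the *final step*.

Otherwise we choose $\theta\in(0,1)$ such that

$$\tfrac16\le\theta f_B(1-\theta)\le\tfrac12.\tag{9}$$

The upper bound will make the full step safe, and the lower bound will force progress.

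**Lemma 3.2** *With $O(n^3)$ arithmetic operations, comparisons and square roots, one can either perform the final step or find $\theta$ satisfying (9).*

*Proof* Write $f=f_B$. Computing $f(0)$ is a least-norm problem, so we may assume $f(0)>1/2$. If $f(1)\ge1/4$, then $\theta=1/(1+2f(1))$ satisfies (9), by (7).

Now let $f(1)<1/4$. Write $H(\lambda)H(\lambda)^T=M_0+\lambda^2M_1$. Then $f(\lambda)\le1/2$ is equivalent to $4gg^T\preceq M_0+\lambda^2M_1$. The matrix $M=M_0+M_1-4gg^T$ is positive definite. With $C=4gg^T-M_0$, the condition for $\lambda<1$ becomes

$$C\preceq\frac{\lambda^2}{1-\lambda^2}M.$$

The largest eigenvalue $\sigma$ of $M^{-1}C$ is therefore positive, and $\lambda_*=\sqrt{\sigma/(1+\sigma)}$ satisfies $f(\lambda_*)=1/2$. By (7), $\lambda_*<1/2$.

Any $\sigma'\in[\sigma,4\sigma/3]$ gives $\lambda=\sqrt{\sigma'/(1+\sigma')}\in[\lambda_*,6\lambda_*/5]$. For this $\lambda$ we have $\theta\ge2/5$ and $5/12\le f(\lambda)\le1/2$, so (9) holds.

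It remains to find $\sigma'$. Compute the characteristic polynomials of $M^{-1}C$ and of its square by Hessenberg reduction, in $O(n^3)$ operations. All eigenvalues are real. Hence a number is at least $\sigma$ exactly when all Taylor coefficients of the first (monic) polynomial at that number are nonnegative. This test costs $O(n^2)$.

Let $\xi_1\ge\dots\ge\xi_n$ be the squared eigenvalues. Their elementary symmetric functions $a_k$ are read off from the second polynomial. Comparing monomials gives

$$\xi_ka_{k-1}\le ka_k,\qquad a_k\le n\xi_ka_{k-1}.$$

So one of the numbers $\sqrt{na_k/a_{k-1}}$ with $a_k>0$ lies in $[\sigma,n\sigma]$. Take the smallest of them that passes the test, and multiply it by $3/4$ as long as the result still passes. This takes $O(n)$ tests in all. $\square$

### 3.3 Algorithm

**Algorithm 1** Full-Newton Step IIPM with Extrapolation

- **Step 0:** Given $\varepsilon\ge0$ and $(x^0,y^0,s^0)$ with $x^0,s^0>0$ and $x^0s^0=\mu^0e$, set $(x,y,s):=(x^0,y^0,s^0)$ and $\nu:=1$.
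- **Step 1:** Compute $u^a$ and $(B,N)$. If $f_B(0)\le1/2$, perform the final step and stop.
- **Step 2:** Choose $\theta$ by (9), form $(\hat x,\hat s)$ by (5), and set $\nu:=(1-\theta)\nu$.
- **Step 3:** Feasibility step: take the full step (4) from $(\hat x,y,\hat s)$.
- **Step 4:** Centering steps: take two further full steps (4).
- **Step 5:** If the iterate is $\varepsilon$-optimal, stop. Otherwise return to Step 1.

A main iteration solves at most four Newton systems and costs $O(n^3)$ operations altogether. We call it *regular* if it does not stop in Step 1.

## 4 Analysis of the Algorithm

For $0<\nu'<\nu\le1$, we write $\lambda=\nu'/\nu$, $\theta=1-\lambda$, and

$$p=\frac{x(\nu')}{x(\nu)},\qquad q=\frac{s(\nu')}{s(\nu)},\qquad\rho_i=\max\{p_i,q_i\}.\tag{10}$$

Note that $pq=\lambda e$. For a regular iteration, $\nu$ and $\nu'$ are the values before and after the update.

### 4.1 Feasibility Step and Centering Steps

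**Lemma 4.1** *A regular iteration ends with $x,s>0$ satisfying (2) for the new value of $\nu$, with $x^Ts=n\mu$ and $\delta(x,s;\mu)\le\tau$. Moreover, $\rho\ge e/6$.*

*Proof* We apply Lemma 2.2 three times. In the feasibility step, $\delta\le\tau$ and $\eta\le1/2$, so $\omega\le0.7082$. In the centering steps, $\eta=0$. The proximities after the three steps are at most $0.251$, $0.043$ and $0.001$.

The three steps multiply each variable by at least $0.29$, $0.66$ and $0.95$, respectively. Hence $x_i$ for $i\in B$, and $s_i$ for $i\in N$, retain at least the fraction $0.18$ of their old values. Applying Lemma 2.1 at both ends gives $\rho_i\ge0.18\cdot0.998/1.002>1/6$. $\square$

### 4.2 Lower Bound for the Progress in One Iteration

The next lemma says that the centers cannot follow an extrapolation of the form (5) closely during a regular iteration, whichever partition is used.

**Lemma 4.2** *In a regular iteration, let $\pi_i\in\{p_i,q_i\}$ for each $i$. Then $\sum_i\psi(\pi_i)\ge1/400$.*

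*Proof* We first show that $\theta f_{B'}(\lambda)\ge0.12$ for every partition $(B',N')$. For $B'=B$ this follows from (9). Suppose that it fails for some $B'\ne B$. By (7), $\theta f_{B'}(1)<0.12$, so (8) gives $\theta<1/4$. Using (7) and (8) again,

$$\theta f_B(\lambda)\le\frac{\theta f_B(1)}\lambda\le\frac{\theta f_{B'}(1)}\lambda<0.16,$$

which contradicts (9).

Now take $B'=\{i:\pi_i=p_i\}$, and let $(\hat x,\hat s)$ be the point (5) for this partition. The $2n$ entries of $(x(\nu')/\hat x,\ s(\nu')/\hat s)$ are the numbers $\pi_i$ and $1/\pi_i$, each divided by the corresponding entry of $(e+\alpha,e+\beta)$ from Lemma 2.1. Put $R=\|(\pi-e,\pi^{-1}-e)\|$. Since the $\nu'$-center satisfies the equations for $\nu'$,

$$0.12\le\theta f_{B'}(\lambda)\le\sqrt{1+\tau}\;\frac{R+2\tau}{1-2\tau}.$$

This gives $R>1/9$.

Suppose that $\sum_i\psi(\pi_i)<1/400$. Then every $\pi_i$ lies in $(0.92,1.08)$. On this interval, the inequality $\psi(\xi)\ge(\xi-1)^2/(2\max\{1,\xi\})$ yields

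$$(\xi-1)^2+(\xi^{-1}-1)^2\le4.4\,\psi(\xi).$$

Hence $R^2\le0.011<1/81$, a contradiction. $\square$

### 4.3 Upper Bound for the Total Progress

Fix any optimal solution and put $z(\nu)=x^*/x(\nu)+s^*/s(\nu)$, so that $z(1)=z$. By (2), the vectors

$$x(\nu')-\lambda x(\nu)-\theta x^*\qquad\text{and}\qquad s(\nu')-\lambda s(\nu)-\theta s^*$$

lie in the null space and the row space of $A$, respectively. Such orthogonality relations are standard for IIPMs; see [1, Lemma 4.3]. We expand the inner product, use $(x^*)^Ts^*=0$, and divide by $\nu'\mu^0$. The result is

$$e^T(p+q)-(1+\lambda)n=\theta\,e^T\big(z(\nu)-z(\nu')\big).\tag{11}$$

Our potential is

$$W(\nu,\nu')=e^T\big(z(\nu)-z(\nu')\big)-\sum_i\log\rho_i.\tag{12}$$

For $t\ge0$, define the truncated divergence

$$\Psi_t=\sum_i\min\{\psi(z_i),\ z_i+t/2\}\le\Psi.$$

**Lemma 4.3** *For $0<\nu''<\nu'<\nu\le1$, the following hold.*

1. $W(\nu,\nu')=\theta^{-1}\sum_i\big[\psi(\rho_i)+\lambda\psi(1/\rho_i)\big]$.
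2. $W(\nu,\nu')+W(\nu',\nu'')\le W(\nu,\nu'')$.
3. $W(1,\nu')\le\Psi_{\log(1/\nu')}$.

*Proof* Since $\rho_i+\lambda/\rho_i=p_i+q_i$, we have

$$\psi(\rho_i)+\lambda\psi(1/\rho_i)=p_i+q_i-(1+\lambda)-\theta\log\rho_i.$$

Summing over $i$ and using (11) proves part 1.

In part 2, the terms containing $z$ telescope. The ratios $p_i$ and $q_i$ multiply over consecutive intervals, and $\max\{p_ip_i',q_iq_i'\}\le\rho_i\rho_i'$. This proves part 2.

For part 3, consider the $i$th term $z_i-z_i(\nu')-\log\rho_i$ of $W(1,\nu')$. Since $\rho_i\ge\sqrt{\nu'}$, it is at most $z_i+\frac12\log(1/\nu')$. If $z_i>0$, then exactly one of $x_i^*,s_i^*$ is positive, so $z_i/z_i(\nu')$ equals $p_i$ or $q_i$. The term is then also at most

$$z_i-z_i(\nu')-\log\frac{z_i}{z_i(\nu')}=\psi(z_i)-\psi(z_i(\nu'))\le\psi(z_i).\qquad\square$$

### 4.4 Complexity Analysis

Suppose that the first $k$ iterations are regular. Let $\theta_1,\dots,\theta_k$ be their updates and $1=\nu_0>\dots>\nu_k$ the parameter values. Lemma 4.2 with $\pi=\rho$, combined with Lemma 4.3, gives

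$$\sum_{j=1}^k\frac1{\theta_j}\le400\sum_{j=1}^kW(\nu_{j-1},\nu_j)\le400\,\Psi_{\log(1/\nu_k)}.\tag{13}$$

Since $\theta_j<1$, it follows that $k\le400\Psi$.

By Lemma 4.1, the gap and the residuals after these iterations are $\nu_k$ times their initial values. If $\varepsilon>0$ and the algorithm has not yet stopped, then

$$\sum_{j=1}^k\theta_j\le\log(1/\nu_k)<T.$$

The Cauchy–Schwarz inequality and (13) then give $k^2\le400\,T\,\Psi_T$. Adding the last iteration, we obtain our main result.

**Theorem 4.1** *Let (P) and (D) be feasible, and let $x^0,s^0>0$ with $x^0s^0=\mu^0e$. Define $z$ by (1) for any optimal solution.*

1. *If $\varepsilon>0$ and $T>0$, then Algorithm 1 finds an $\varepsilon$-optimal solution in at most*
$$1+20\sqrt{T\,\Psi_T}$$
*main iterations.*
2. *If $\varepsilon=0$ and the chosen solution is strictly complementary, then Algorithm 1 finds a strictly complementary optimal solution in at most*
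$$1+400\,\Psi$$
*main iterations.*

The algorithm does not use $z$, so each bound holds with the most favorable optimal solution. To compare with [1], consider the assumption

$$x^0=s^0=\zeta e,\qquad y^0=0,\qquad e^T(x^*+s^*)\le n\zeta.\tag{14}$$

The assumption of [1, Theorem 4.1] implies (14). Under (14) we have $e^Tz\le n$. Hence $\Psi_T\le n(1+T/2)$ and $\Psi\le-\sum_i\log z_i$, which yields the following.

**Corollary 4.1** *Under (14), and for $T>0$, at most $1+15\sqrt n\,(1+T)$ main iterations give an $\varepsilon$-optimal solution. If the solution in (14) is strictly complementary and $\gamma$ is the geometric mean of the entries of $x^*+s^*$, then*

$$1+20\sqrt{n\log(\zeta/\gamma)\,T}$$

*main iterations also suffice, and $1+400\,n\log(\zeta/\gamma)$ suffice for an optimal solution.*

Since $\psi(\xi)\le(\xi-1)^2$ for $\xi\ge1/2$, we also obtain a bound for warm starts.

**Corollary 4.2** *In Theorem 4.1(1), suppose that $z_i\le R$ on a set $J$ of $k$ indices. Suppose also that $z_i\ge1/2$ for $i\notin J$ and $\sum_{i\notin J}(z_i-1)^2\le E$. Then at most*

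$$1+20\sqrt{T\,(E+kR+kT/2)}$$

*main iterations are needed. The algorithm need not know $J$, $R$ or $E$.*

*Remark 4.1* Any guess $\tilde x,\tilde s\ge0$ with $\tilde x\tilde s=0$ and $\tilde x+\tilde s>0$ yields an admissible start: replace each zero by $\mu^0$ divided by its partner. Where the guessed zero pattern is right, $z_i$ is the ratio of the true value to the guessed one. Where it is wrong, $z_i=(x_i^*+s_i^*)(\tilde x_i+\tilde s_i)/\mu^0$, which is at most 1 for large $\mu^0$.

## 5 Bounds in Terms of the Constraint Matrix

In this section we assume (14) and take $\varepsilon=0$. After dividing $b$, $c$ and all variables by $\zeta$, we may suppose that $\zeta=1$.

The *circuit imbalance* $\kappa\ge1$ is the largest absolute entry of $A_J^{-1}A$ over all bases $J$. The matrix $G$ has the same imbalance, because the nonbasic parts of its tableaux are the negative transposes of those of $A$.

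### 5.1 Derivatives of the Central Path

Put $t=\log(1/\nu)$. From now on $x$ and $s$ denote centers, written $x[t]$ and $s[t]$ when the time matters. We have

$$e^T(x+s)\le2n,\qquad e^Tz(\nu)\le2n,\qquad(x[t'],s[t'])\le3n\,(x[t],s[t])\quad(t'\ge t).\tag{15}$$

The first two bounds follow from (11) for the pair $(1,\nu)$, using $x_i+s_i\ge2\sqrt\nu$ for the second. The third then follows from (11) for a general pair.

Let $X=\mathrm{diag}(x)$, let $P$ project onto the null space of $AX$, and let $Q=I-P$. We use a known consequence of the Cauchy–Binet formula [17]: the matrix $XQX^{-1}=X^2A^T(AX^2A^T)^{-1}A$ is a convex combination, over the bases $J$, of the matrices with $A_J^{-1}A$ in the rows $J$ and zeros elsewhere. Since $Q$ is symmetric,

$$|P_{ij}|,\ |Q_{ij}|\le\kappa\min\{x_i/x_j,\ x_j/x_i\}.\tag{16}$$

Define $u=-d\log x/dt$ and $w=-d\log s/dt$, so that $u+w=e$. Differentiating (2) gives

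$$A(xu)=\nu A(e-x^*)=A(x-x^*),\qquad G(sw)=\nu G(e-s^*)=G(s-s^*).$$

With $a=x^*/x$ and $\bar a=s^*/s$, these relations determine both projections of $u$ and of $w$:

$$w=Qa+P\big(x(e-s^*)\big),\qquad u=P\bar a+Q\big(s(e-x^*)\big).\tag{17}$$

By (14) and (16), the $i$th entries of the two last terms have absolute values at most $2n\kappa x_i$ and $2n\kappa s_i$, respectively.

Put $K=16n^3\kappa$, $\ell=\log K$, and

$$\mathcal X=\{0\}\cup\{\log x_j^*:x_j^*>0\},\qquad\mathcal S=\{0\}\cup\{\log s_j^*:s_j^*>0\}.$$

**Lemma 5.1** *For all $t\ge0$ and all $i$,*

$$|w_i|\le K\exp(-\mathrm{dist}(\log x_i,\mathcal X)),\qquad|u_i|\le K\exp(-\mathrm{dist}(\log s_i,\mathcal S)).\tag{18}$$

*Proof* Let $d=\mathrm{dist}(\log x_i,\mathcal X)$. If $x_j^*>0$, then (16) gives

$$|Q_{ij}|a_j\le\kappa\min\{x_j^*/x_i,\ a_j^2x_i/x_j^*\}\le\kappa(1+a_j^2)\exp(-d).$$

By (15), these terms sum to at most $5n^2\kappa\exp(-d)$. Since $x_i\le2n$ and $0\in\mathcal X$, we also have $2n\kappa x_i\le8n^3\kappa\exp(-d)$. Now (17) gives the first inequality. The second is symmetric. $\square$

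### 5.2 Counting the Iterations

Let $h(t)$ be the distance from $u$ to $\{0,1\}^n$, so that $h^2=\sum_i\min\{u_i^2,w_i^2\}$. We call a finite set $\mathcal T\subset\mathbb R$ a *cover* if $h(t)\le K^{-2}$ for every $t\ge0$ with $\mathrm{dist}(t,\mathcal T)>27\ell$.

We have $\min\{|u_i|,|w_i|\}\le2|u_iw_i|$ and $t=-\log x_i-\log s_i$. So (18) implies

$$h(t)\le K^3\exp(-\mathrm{dist}(t,\mathcal C)),\qquad\mathcal C=-(\mathcal X+\mathcal S).\tag{19}$$

In particular, $\mathcal C$ is a cover. Since $|\mathcal X|+|\mathcal S|\le n+2$, we have $|\mathcal C|\le n^2$.

**Lemma 5.2** *For every cover $\mathcal T$, the number of regular iterations is at most*

$$4|\mathcal T|+441\,\ell\sqrt{n\,|\mathcal T|\min\{|\mathcal X|,|\mathcal S|\}}.$$

*Proof* By symmetry, assume $|\mathcal S|\le|\mathcal X|$. We first bound $\sum_j1/\theta_j$. Let $\Phi$ be an antiderivative of

$$\varphi(\xi)=\min\{1,\ K^4\exp(-\mathrm{dist}(\xi,\mathcal S))\}.$$

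The integral of $\varphi$ over $\mathbb R$ is at most $|\mathcal S|(8\ell+2)$.

Fix $i$ and a regular iteration. Let $\xi$ and $\xi'$ be the values of $\log s_i$ at the beginning and end of its time interval. We claim that

$$-\log\rho_i=\min\Big\{\int u_i\,dt,\ \xi-\xi'\Big\}\le\Phi(\xi)-\Phi(\xi').$$

Suppose first that $\mathrm{dist}(\log s_i,\mathcal S)\ge2\ell$ throughout the interval. Then (18) gives $|u_i|\le\varphi(\log s_i)/2$, so $w_i\ge1/2$. Integrating $u_i\le\varphi(\log s_i)w_i$ proves the claim in this case.

Otherwise $\log s_i$ takes a value $\xi_0$ such that $\varphi=1$ on $[\xi_0-2\ell,\xi_0+2\ell]$. By (15), $\xi\ge\xi_0-\ell$ and $\xi'\le\xi_0+\ell$. If both $\xi$ and $\xi'$ are within $2\ell$ of $\xi_0$, then $\Phi(\xi)-\Phi(\xi')=\xi-\xi'$. If not, then $\Phi(\xi)-\Phi(\xi')\ge\ell\ge\log6$, and Lemma 4.1 applies. This proves the claim.

Summing over the indices and the iterations, and using (12) and the first inequality in (13), we obtain

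$$\sum_j\frac1{\theta_j}\le400\big(n+n|\mathcal S|(8\ell+2)\big)\le3600\,n|\mathcal S|\ell.\tag{20}$$

Let $\Omega$ be the union of the closed intervals of radius $27\ell$ around the points of $\mathcal T$. Suppose that the time interval of a regular iteration misses $\Omega$. On this interval $h\le K^{-2}$, so the vector in $\{0,1\}^n$ nearest to $u$ is constant. Moreover, by (19),

$$\int h\,dt\le2n^2K^{-2}(5\ell+1)\le\frac1{80}.$$

Take $\pi_i=p_i$ where that vector is 0, and $\pi_i=q_i$ where it is 1. Then $\|\log\pi\|\le1/80$, so $\sum_i\psi(\pi_i)\le\|\log\pi\|^2<1/400$. This contradicts Lemma 4.2.

Hence the interval of every regular iteration either lies in $\Omega$ or contains one of its at most $2|\mathcal T|$ boundary points. At most $4|\mathcal T|$ iterations are of the second kind. For those of the first kind, $\sum\theta_j\le54\ell|\mathcal T|$. The Cauchy–Schwarz inequality and (20) complete the proof. $\square$

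**Lemma 5.3** *There is a cover with at most $2n+2+m|\mathcal X|$ points.*

*Proof* For $\xi\in\mathcal X$, let $V_\xi(t)$ be the span of the columns $A_j$ for which $\log x_j\ge\xi+13\ell$ throughout $[0,t]$. This space shrinks as $t$ grows, so its dimension has at most $m$ discontinuities. Let $t_k$ be the first time at which $s_k\le K^4s_k^*$, if there is one.

Let $\mathcal T$ consist of all these discontinuities, the times $t_k$, and the points of $-\mathcal X$ and $-\mathcal S$. It has the stated size. We assume $h(t)>K^{-2}$ and show that $\mathrm{dist}(t,\mathcal T)\le27\ell$.

Some index $i$ has $|u_i|,|w_i|>K^{-3}$. By (18), $\log s_i$ is within $4\ell$ of $\mathcal S$, and $\log x_i$ is within $4\ell$ of some $\xi\in\mathcal X$. If $\max\{x_i,s_i\}\ge K^{-5}$, then $t$ is within $9\ell$ of $-\mathcal S$ or $-\mathcal X$, and we are done.

Otherwise (17) gives $|(Qa)_i|,|(P\bar a)_i|\ge K^{-3}/2$. Choose $k$ with $|P_{ik}|\bar a_k\ge K^{-3}/(2n)$. Since $|P_{ik}|\le1$ and $\bar a_k\le2n$,

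$$\bar a_k\ge K^{-4},\qquad|P_{ik}|\ge\kappa K^{-4}.$$

Hence $t_k\le t$, and (16) gives $|\log x_k-\xi|\le8\ell$. The $k$th column of $Q$ has norm at least $K^{-4}$. For $k\ne i$ this holds because $|Q_{ik}|=|P_{ik}|$. For $k=i$ it follows from $|(Qa)_i|\ge K^{-3}/2$ and $\|a\|\le2n$.

We deduce that $A_k\notin V_\xi(t)$. Otherwise $A_k=\sum_j\gamma_jA_j$ for independent columns $A_j$ with $x_j\ge K^5x_k$, and $|\gamma_j|\le\kappa$. The $k$th unit vector and the vector with entries $\gamma_jx_k/x_j$ would then have the same image under $Q$. That image would have norm at most $\sqrt n\,\kappa K^{-5}<K^{-4}$, a contradiction.

If $t-t_k\le27\ell$, we are done. If not, put $t'=t-27\ell$. By (15),

$$s_k[t']\le3nK^4s_k^*\le K^5s_k[t].$$

Thus $x_k[t']\ge K^{22}x_k[t]$, and so $\log x_k[t']\ge\xi+14\ell$. By (15) again, $A_k\in V_\xi(t')$. Hence $\dim V_\xi$ has a discontinuity in $[t',t]$. $\square$

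### 5.3 Complexity Analysis

**Theorem 5.1** *Let (P) and (D) be feasible, assume (14), and let $r=\min\{m,n-m\}$. Run Algorithm 1 with $\varepsilon=0$.*

1. *It finds an optimal solution in $O\big(\sqrt{nr(n+r^2)}\,\log(n\kappa)\big)$ main iterations.*
2. *If the positive entries of $s^*$ in (14) are within a factor $\Gamma\ge1$ of one another, it needs $O(\sqrt{mn}\,\log(n\kappa\Gamma))$ main iterations. In particular, $O(\sqrt{mn}\,\log(n\kappa))$ suffice if $c=0$.*

*The implied constants are absolute.*

*Proof* Replace $x^*$ by a vertex that minimizes $e^Tx$ over the primal optimal set. This preserves (14) and gives $|\mathcal X|\le m+1$. Lemmas 5.2 and 5.3, together with $n+m^2\le2nm$, give part 1 with $m$ in place of $r$. Exchanging $(A,x)$ and $(G,s)$ gives it with $n-m$.

For part 2, replace $K$ by $\Gamma K$, and keep in $\mathcal S$ only 0 and the logarithm of one positive entry of $s^*$, if there is one. Then (18) remains valid, and so do the proofs of (19) and Lemma 5.2. Apply that lemma with $\mathcal T=\mathcal C$, where now $|\mathcal S|\le2$ and $|\mathcal C|\le2(m+1)$. If $c=0$, we may take $s^*=0$. $\square$

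*Remark 5.1* We have $\kappa\le\bar\chi_A=\max_J\|A_J^{-1}A\|$. Let $\bar\chi_A^*$ be the infimum of $\bar\chi_{AD}$ over positive diagonal matrices $D$. By [10, Theorem 2.5], a matrix $D$ with $\bar\chi_{AD}\le n(\bar\chi_A^*)^3$ can be computed in $O(m^2n^2+n^3)$ operations. If we rescale first, and (14) holds for the rescaled problem, then Theorem 5.1 holds with $\bar\chi_A^*$ in place of $\kappa$.

*Remark 5.2* The linear dependence on $\Psi$ in Theorem 4.1(2) is sharp for Algorithm 1. Take the direct sum of the $n/2$ problems

$$\min\{x_2/20:\ x_1+a_jx_2=1/20,\ x\ge0\},\qquad a_j=10^{5j},\quad j=1,\dots,n/2,$$

with $\zeta=1$. The optimal solution is unique, and $\Psi=n\psi(1/20)<2.1n$.

Applied to block $j$, (15) gives $1/80\le x_1\le4$ and $s_2\le4$. The equations (2) give $a_j\nu(1/x_1-1)\le4$ and $x_1\le(a_j+1)\nu+1/20$. So $x_1\ge0.96$ when $a_j\nu\ge100$, and $x_1\le0.061$ when $a_j\nu\le1/100$.

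A regular iteration from the first range to the second would have $p_1,q_1<1/6$, contrary to Lemma 4.1. A final step from the first range cannot produce $x_1=1/20$ either. Hence, for each $j$, some iterate has $1/100<a_j\nu<100$. These ranges are disjoint, so at least $n/2$ iterations occur.

## 6 Concluding Remarks

We have changed the point at which the feasibility step of [1] is linearized, and chosen the update $\theta$ adaptively. The perturbed problems and the full steps are retained, and the gap and the residuals still decrease at the same rate. An iteration with update $\theta$ consumes at least $1/(400\theta)$ of a potential whose total is at most $\Psi$. This one inequality gives both the square-root bound and finite termination.

The results have limitations. For the start (14) and arbitrary data, the bound in terms of $n$ and $T$ alone has order $\sqrt n\,(1+T)$, as for feasible methods. Our bounds are smaller when $\Psi_T$ is small compared with $nT$, or when $T$ is large enough for Theorem 5.1 to take over. The constants have not been optimized, and we have not treated rounding errors or the detection of infeasibility.

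Finally, $\Psi$ grows logarithmically when the start overestimates an optimal value, but linearly when it underestimates one. It would be useful to know whether another path makes both costs logarithmic without bringing back the dimension. Another question is whether Lemma 4.3 has an analogue for semidefinite optimization.
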